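# Relative Entropy and Talagrand's Inequality for Markov Chains Beyond the Doeblin Class

Claude

*Autonomous unpublished manuscript*

**Abstract—** Talagrand's convex distance inequality is known to hold for Doeblin chains, with a constant independent of the length of the trajectory. We study when it holds for stationary chains outside this class. In one direction, a relative entropy argument proves it for every chain that splits into independent, identically distributed excursions of aperiodic length, provided long excursions can be "eroded" by bounded local changes. This covers autoregressions with Gaussian noise that contract at large distances, including the unadjusted Langevin algorithm with a small step and a smooth potential that is strongly convex at large distances. In the other direction, we give a necessary condition for birth-and-death chains on the nonnegative integers. It shows that the inequality fails for the reflected simple random walk, despite its spectral gap, and for the nearest-neighbor Metropolis chain with any positive target. For positive recurrent walks that hold only at the origin the two results match: the inequality holds if and only if the largest upward probability above a level halves within a bounded number of levels.

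## I. INTRODUCTION

Many quantities computed from a simulated Markov chain $\{X_t\}$ are not sample averages. Examples include norms of empirical matrices and maxima of weighted sums. For independent samples, the basic tool for such quantities is Talagrand's convex distance inequality [16]. Given an alphabet $A$, a point $x\in A^n$ and sets $B,B'\subset A^n$, let
$$d(x,B)=\sup_{\alpha\ge0,\ |\alpha|\le1}\ \inf_{y\in B}\ \sum_{u=1}^n\alpha_u\mathbb 1\{x_u\ne y_u\},\qquad d(B',B)=\inf_{x\in B'}d(x,B),$$
where $|\cdot|$ is the Euclidean norm. Write $P_n$ for the law of $(X_1,\dots,X_n)$. The process satisfies *Talagrand's inequality* if, for some constant $C$,
$$P_n(B)\,P_n(B')\le \exp\{-d(B',B)^2/C\}\qquad\text{for all } n,B,B'. \tag{1}$$
A standard consequence is that, for any functions $F_u:A\to[0,1]$ and any convex 1-Lipschitz $f$, the variable $f(F_1(X_1),\dots,F_n(X_n))$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/C}$. Here we ask which stationary Markov chains satisfy (1).

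Relative entropy is the main tool for questions of this kind. Kontoyiannis, Lastras-Montaño and Meyn [9], following Csiszár [5], used it to bound the deviations of sample averages for Doeblin chains. They observed that Doeblin's condition is necessary for bounds that are uniform in the initial state. For a stationary chain that argument does not apply. Indeed, Dedecker and Gouëzel [6] showed that the weaker bounded-differences inequality holds for an irreducible, aperiodic chain exactly when it is geometrically ergodic; see also [1][8].

Less is known about (1). Marton [11] proved it for contracting chains, and Samson [15] for Doeblin chains. It has also been derived from Dobrushin's condition [13] and from modified logarithmic Sobolev inequalities [3][14]. Related transportation inequalities in other metrics hold under contraction or weak dependence assumptions [7][17].

In Section II we prove (1) under a condition on the law of a single excursion. In Section III we verify this condition for autoregressive and Langevin chains. Section IV gives an exact criterion for nearest-neighbor walks, which shows that Doeblin's condition is not necessary and that a spectral gap is not sufficient. The converse part is proved in Section V. We do not compute the constants, and a characterization for arbitrary chains remains open.

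## II. A GENERAL INFORMATION-THEORETIC BOUND

Let $A$ be a standard Borel space, and write $H(Q\|P)$ for relative entropy. The letters $c,C$ denote positive constants that may change from line to line. The marginals of a bivariate measure $\Gamma$ are $\Gamma^1$ and $\Gamma^2$.

A *word* is a finite nonempty string $\omega$ of letters from $A$, and $|\omega|$ is its length. Let $\Delta(\omega,\omega')$ be the number of positions at which two words differ, including positions occupied in only one of them.

**Definition.** A distribution $\nu$ on words is *erodible* if there are an integer $m$ and a transition kernel $R$, defined on words longer than $m$, such that $R(\omega,\cdot)$ is concentrated on $\{\omega':\Delta(\omega,\omega')\le m\}$ and
$$\int_{|\omega|>m}\nu(d\omega)\,R(\omega,\cdot)\le\tfrac12\,\nu(\cdot). \tag{2}$$

Thus a bounded number of changes carries any set of long words into a set that is at least twice as likely.

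**Theorem 1.** *Suppose $\{X_t\}$ is the concatenation of i.i.d. words with an erodible distribution $\nu$, whose possible lengths have greatest common divisor 1. There is a constant $C$, depending only on $m$ and on the law of the length, with the following property. For every $n$ and every distribution $Q$ on $A^n$, some coupling of $X\sim P_n$ and $Y\sim Q$ satisfies*
$$\sum_{u=1}^nE\Big[\Pr\{X_u\ne Y_u\mid X\}^2+\Pr\{X_u\ne Y_u\mid Y\}^2\Big]\le C\,H(Q\|P_n). \tag{3}$$
*Consequently, $\{X_t\}$ and its stationary version satisfy (1).*

**Remarks.**

1) The cost in (3) and the passage from (3) to (1) are due to Marton [11]. The interpolation used below follows Samson [15].

2) The changes made by $R$ may occur anywhere in the word. This is what allows states from which the chain takes arbitrarily long to return.

The first step is a coupling for a single word. Small changes in density are charged quadratically and large ones linearly, as in the treatment of the exponential distribution in [2].

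**Lemma 1.** *Let $\nu$ be erodible and $H=H(q\|\nu)<\infty$. There are a coupling of $\xi\sim\nu$ and $\eta\sim q$, and an event $U$ on which $\Delta(\xi,\eta)\le m$, such that, for an absolute constant $C$,*
$$E[\Delta(\xi,\eta);U^c]\le CmH,\qquad E\big[\Pr\{U|\xi\}^2+\Pr\{U|\eta\}^2\big]\le CH. \tag{4}$$

PROOF. Call a word *short* if its length is at most $m$, and set $R=0$ on short words. By (2) they have probability at least $1/2$, so $\nu_0=\nu(\cdot\,|\,\text{short})\le2\nu$. Let $\hat R$ equal $R$ on long words and $\nu_0$ on short words. Each step of $\hat R$ moves a word by at most $m$. For any finite signed measure $\mu$, induction gives
$$\mu\hat R^j=\mu R^j+\big(\mu(1)-\mu R^j(1)\big)\nu_0. \tag{5}$$

Write $dq/d\nu-1=f=f_0+f_1$, where $f_1=f\,\mathbb 1\{f>1\}$. On $\{f>1\}$ let $j=\lceil2\log_2f\rceil\ge1$. Since $H=\int[(1+f)\log(1+f)-f]\,d\nu$, we have
$$\int f_0^2\,d\nu+\int jf_1\,d\nu\le CH.$$

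First we move the large part. Let
$$\Lambda(d\omega,d\omega')=f_1(\omega)\,\nu(d\omega)\,\hat R^{j(\omega)}(\omega,d\omega').$$
Its mass is at most $CH$, and $\int\Delta\,d\Lambda\le CmH$. By (2) and (5), the density $g=d\Lambda^2/d\nu$ is at most $\sum_{j\ge1}2^{j/2}2^{-j}+2\le5$. Hence $\delta=(f_0+g)\nu$ has total mass zero and $\|\delta\|^2\le CH$, where $\|\cdot\|$ denotes the $L^2(\nu)$ norm of the density.

Next we move $\delta$. By (2) and the Cauchy–Schwarz inequality, $\|\mu R\|^2\le\|\mu\|^2/2$. So (5) gives $\|\delta\hat R^j\|\le3\cdot2^{-j/2}\|\delta\|$, and $\Phi=\sum_{j\ge0}\delta\hat R^j$ solves $\Phi-\Phi\hat R=\delta$. Put
$$\Gamma(d\omega,d\omega')=\Phi_+(d\omega)\hat R(\omega,d\omega')+\Phi_-(d\omega')\hat R(\omega',d\omega).$$
Then $\Delta\le m$ holds $\Gamma$-a.e., $\Gamma^1-\Gamma^2=\delta$, and $\|\Gamma^1\|^2+\|\Gamma^2\|^2\le CH$. Moreover,
$$\tau:=\nu+\Lambda^1+\Gamma^1=q+\Lambda^2+\Gamma^2. \tag{6}$$

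Start a particle at $\eta\sim q$. At each stage it stops, makes a $\Lambda$-move, or makes a $\Gamma$-move, with probabilities $d\nu/d\tau$, $d\Lambda^1/d\tau$ and $d\Gamma^1/d\tau$. A move uses the conditional law of the second coordinate given the first. By (6) and induction on the number of stages, the expected occupation measure is at most $\tau$. So the particle stops almost surely, at a point $\xi$ whose law is at most $\nu$, and hence equal to $\nu$. The intensities of the two kinds of moves are at most $\Lambda$ and $\Gamma$.

Let $U$ be the event that there is exactly one move and that it is a $\Gamma$-move. Since $\Pr\{U,\xi\in\cdot\}\le\Gamma^2$, we get $E\Pr\{U|\xi\}^2\le\|\Gamma^2\|^2$. Since $q\le\tau$ and $\nu\le\tau$,
$$E\Pr\{U|\eta\}^2\le\int(d\Gamma^1/d\tau)^2\,d\tau\le\|\Gamma^1\|^2.$$

On $U^c$, every $\Gamma$-move is adjacent to another move. The expected number of consecutive pairs of $\Gamma$-moves is at most
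$$\int(d\Gamma^1/d\tau)\,d\Gamma^2\le\|\Gamma^1\|\,\|\Gamma^2\|\le CH,$$
and the expected number of $\Lambda$-moves is at most $CH$. So the $\Gamma$-moves contribute at most $CmH$ to $E[\Delta;U^c]$, and so do the $\Lambda$-moves. □

PROOF OF THEOREM 1. We begin with a fact about renewals. A word longer than $jm$ survives $j$ steps of $R$, so $\nu\{|\omega|>jm\}\le2^{-j}$. Take two independent renewal sequences with this length distribution, started at any two times. The overshoot of the earlier one past the later starting time has a uniform exponential tail. By aperiodicity, so does the time $V$ from the later start to the first common renewal [10].

*The coupling.* Given words $\zeta=(\zeta_t)_{t\ge1}$, form a string $\Psi(\zeta)$ as follows. Start at $t=1$, write $\zeta_t$, replace $t$ by $t+|\zeta_t|$, and repeat. Call the values of $t$ so visited the renewals of $\zeta$. Let $(\xi_t)$ be i.i.d. with law $\nu$, and let $X=\Psi(\xi)$. All strings are cut after $n$ letters.

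Assume $H=H(Q\|P_n)<\infty$. Use the density $dQ/dP_n$ to lift $Q$ to a law on sequences of words. We construct $(\eta_t)$ successively, writing $\mathcal G_t$ for everything generated up to stage $t$.

If $t\le n$ is a renewal of $\eta$, let $q_t$ be the lifted conditional law of the next word given the words of $\eta$ used so far. Draw $(\eta_t,U_t)$ given $\xi_t$ according to Lemma 1 with $q=q_t$. Otherwise set $\eta_t=\xi_t$, $q_t=\nu$ and $U_t=\emptyset$. Then $Y=\Psi(\eta)$ has law $Q$, and the chain rule gives
$$\sum_tE\,H(q_t\|\nu)=H. \tag{7}$$

Let $D_t$ be the set of sites at which $\Psi(\eta_{<t},\xi_{\ge t})$ and $\Psi(\eta_{\le t},\xi_{>t})$ differ. Every disagreement between $X$ and $Y$ lies in some $D_t$, and $D_t$ is empty if $\xi_t=\eta_t$. Otherwise, after their words at $t$, the two strings read different entries of $\xi$ until their first common renewal, and from then on they coincide. So $D_t$ is contained in the union of $\Delta(\xi_t,\eta_t)$ sites determined by $\mathcal G_t$ and the $V_t$ sites following the longer word. Given $\mathcal G_t$, the variable $V_t$ has a uniform exponential tail.

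*The estimate.* Let $\alpha\ge0$ be a vector that is either a function of $X$ or a function of $Y$. We claim that
$$E\sum_u\alpha_u\mathbb 1\{X_u\ne Y_u\}\le C\sqrt{H\,E|\alpha|^2}. \tag{8}$$
By (4) and (7), the union of the sets $D_t$ for which $U_t$ fails has expected size at most $CH$. Its contribution satisfies (8) by Cauchy–Schwarz.

For the other sets, write $\zeta=\xi$ if $\alpha$ is a function of $X$, and $\zeta=\eta$ if it is a function of $Y$. Define
$$w_{t,u}=\big(1+(u-t-|\zeta_t|)_+\big)^{-2},\qquad b_t^2=\sum_{u\ge t}w_{t,u}\,E[\alpha_u^2|\mathcal G_t].$$
On $U_t$ we have $\sum_{u\in D_t}1/w_{t,u}\le m+(m+V_t)^3$. Conditional Cauchy–Schwarz therefore gives
$$E\Big[\sum_{u\in D_t}\alpha_u\,\Big|\,\mathcal G_t\Big]\le Cb_t\qquad\text{on }U_t.$$

In both cases $b_t$ is a function of $\zeta_1,\dots,\zeta_t$. Hence $E[b_t;U_t]=E[b_t\Pr\{U_t|\mathcal G_{t-1},\zeta_t\}]$. Let $I_t$ indicate that $t$ is a renewal of $\eta$. By (4) and (7),
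$$\Big(\sum_tE[b_t;U_t]\Big)^2\le CH\sum_uE\Big[\alpha_u^2\sum_{t\le u}I_t\,w_{t,u}\Big]. \tag{9}$$

The words at the renewals of $\zeta$ occupy disjoint intervals, so the sum of $w_{t,u}$ over these renewals $t\le u$ is at most 3. This proves (8) when $\zeta=\eta$.

When $\zeta=\xi$, drop $I_t$ from (9). Given the words used by $X$, each unused $\xi_t$ still has law $\nu$. So the unused times add at most $E|\xi_1|+2$ to the conditional mean of the inner sum, and (8) again follows.

Choosing $\alpha_u=\Pr\{X_u\ne Y_u|X\}$ and then $\alpha_u=\Pr\{X_u\ne Y_u|Y\}$ in (8) gives (3).

*Talagrand's inequality.* Couple $X$ to $Y\sim P_n(\cdot|B)$ and to $Y'\sim P_n(\cdot|B')$ as in (3), conditionally independently given $X$. By Csiszár's identity [5], the two relative entropies are $-\log P_n(B)$ and $-\log P_n(B')$. Also, $d(Y',B)$ is at most the norm of the vector $(\Pr\{Y'_u\ne Y_u|Y'\})_u$. The triangle inequality and Jensen's inequality give
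$$d(B',B)\le\sqrt{-C\log P_n(B')}+\sqrt{-C\log P_n(B)},$$
which implies (1) with constant $2C$.

Finally, (1) passes to every window $(X_{N+1},\dots,X_{N+n})$. By the renewal theorem, the law of this window converges in total variation to the stationary law as $N\to\infty$. □

## III. AUTOREGRESSIVE AND LANGEVIN CHAINS

Consider the chain on $\mathbb R^d$ given by $X_{t+1}=g(X_t)+Z_{t+1}$, where the $Z_t$ are independent standard Gaussian vectors.

**Theorem 2.** *Suppose $g$ is measurable and, for some $0\le\rho<1$ and $K<\infty$,*
$$|g(x)-g(y)|\le\rho|x-y|+K\qquad\text{for all }x,y. \tag{10}$$
*Then the stationary chain satisfies (1).*

**Remark.** After rescaling, this covers the unadjusted Langevin algorithm
$$X_{t+1}=X_t-\gamma\nabla W(X_t)+\sqrt{2\gamma}\,Z_{t+1}.$$
It suffices that $\nabla W$ is $\beta$-Lipschitz, that $\langle\nabla W(x)-\nabla W(y),x-y\rangle\ge\mu|x-y|^2-b$ for some $\mu>0$ and $b<\infty$, and that $\gamma<2\mu/\beta^2$. The potential $W$ may have many local minima.

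We use the following way of shortening a word. Suppose that, under $\nu$, the continuation of a word after a letter $x$ has a law $\Pr_x$ depending only on $x$. Let $N$ be the number of further letters. Call a word of length $T>M$ *trimmable* if its letter $x$ at position $T-M$ satisfies
$$\Pr\nolimits_x\{N\ge M\}\le 1/(8M).$$
To *trim* it, erase the last $M$ letters and draw a new continuation from $\Pr_x$, conditioned on $N<M$.

**Lemma 2.** *Trimming changes at most $M$ positions. It maps the restriction of $\nu$ to trimmable words to a measure that is at most $\nu/4$.*

PROOF. The cut is at one of the last $M$ positions of the new word. Each choice contributes a density of at most $\Pr_x\{N=M\}/\Pr_x\{N<M\}\le1/(4M)$ with respect to $\nu$. □

For a Doeblin chain on a countable alphabet, cut at its visits to a fixed recurrent state, every long word is trimmable when $M$ is large. So Theorem 1 recovers (1) for these chains. In general a second kind of move is needed.

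PROOF OF THEOREM 2. We use Nummelin's splitting [12, Ch. 5]. Let $p(x,y)$ be the transition density and $\psi$ the uniform density on the unit ball. Let $s(x)$ be a small positive constant on that ball and zero elsewhere, so that
$$\bar p(x,y):=p(x,y)-s(x)\psi(y)\ge p(x,y)/2.$$
The chain started from $\psi$ is a concatenation of i.i.d. words $(x_1,\dots,x_T)$ with density
$$\psi(x_1)\prod_{t=2}^T\bar p(x_{t-1},x_t)\;s(x_T).$$
Length one has positive probability. By (10), the function $1+|x|$ satisfies a geometric drift condition, and therefore [12, Ch. 15]
$$\Pr\nolimits_x\{N\ge M\}\le C(1+|x|)e^{-cM}. \tag{11}$$

Let $\rho'=(1+\rho)/2$ and $L=(K+1)/(\rho'-\rho)$. Fix a finite set of unit vectors such that every $z$ satisfies $\langle v,z\rangle\ge\rho'|z|$ for some $v$ in the set. Write $z_t=x_t-g(x_{t-1})$ for $2\le t\le T$, and let $h$ be a large constant.

Suppose that $|z_t|\ge h+T-t$ for some $t$. Take the last such $t$, choose $v$ for $z_t$, and replace $x_t$ by $x_t-Lv$. This lowers $|z_t|^2/2$ by at least $L\rho'|z_t|-C$.

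If $t<T$, then $|z_{t+1}|\le|z_t|$. By (10), the move raises $|z_{t+1}|^2/2$ by at most $(\rho L+K)|z_t|+C$. If $t=T$, we also append a letter drawn from $\psi$; the new transition has density bounded below by a constant.

In either case, for given $T-t$ and $v$, the image measure has density at most $Ce^{-h-(T-t)}$ with respect to $\nu$, because translations preserve Lebesgue measure. Here $C$ does not depend on $h$. Summing over $T-t$ and $v$, we may fix $h$ so that the total image is at most $\nu/4$.

For every remaining word, $|x_t|\le\rho|x_{t-1}|+C+T-t$ for all $t\ge2$. Hence $|x_{T-M}|\le CM$ whenever $T>M$. By (11), these words are trimmable for large $M$. Lemma 2 now gives (2) with $m=M$, and Theorem 1 applies. □

## IV. BIRTH-AND-DEATH CHAINS

Let $\{X_t\}$ be a stationary, irreducible chain on $\{0,1,2,\dots\}$ with steps in $\{-1,0,1\}$ and stationary distribution $\pi$. Write
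$$p_j=P(j,j+1),\qquad q_j=P(j,j-1),\qquad a_j=p_jq_{j+1}.$$
Say that a bounded positive sequence $(s_j)$ *halves* if, for some integer $m_0$,
$$\sup_{j\ge\ell+m_0}s_j\le\tfrac12\sup_{j\ge\ell}s_j\qquad\text{for all }\ell\ge1. \tag{12}$$

**Theorem 3.** *Suppose $P(0,0)>0$ and $P(j,j)=0$ for $j\ge1$. Then (1) holds if and only if $(p_j)$ halves.*

The converse part allows arbitrary holding probabilities. Let $S$ be the symmetric tridiagonal matrix with $S(j,j)=P(j,j)$ and $S(j,j+1)=\sqrt{a_j}$. Along any closed path, the products of the entries of $P$ and of $S$ are equal. Let $\lambda_\ell\in(0,1]$ be the Euclidean operator norm of $S$ restricted to the levels $j\ge\ell$.

**Theorem 4.** *If $(\lambda_\ell)$ does not halve, then (1) fails. If in addition $\lambda_1<1$, then for every $D$ there are $n$ and sets $B,B'$ with*
$$P_n(B)\ge\tfrac13,\qquad P_n(B')\ge\tfrac1{14},\qquad d(B',B)\ge D.$$

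We postpone the proof of Theorem 4 to Section V.

**Remarks.**

1) None of these chains is Doeblin, since the return from $j$ takes at least $j$ steps. In Theorem 3, the choice $p_j=\frac13\exp(-j^\gamma)$ with $\gamma>0$ satisfies (1) exactly when $\gamma\ge1$. The criterion always forces a Gaussian tail, $\pi(j)\le Ce^{-cj^2}$.

2) The reflected simple random walk with $p_j=p<1/2$ has $\lambda_\ell=2\sqrt{p(1-p)}<1$ for all $\ell\ge1$. It is reversible and geometrically ergodic. Yet the right side of (1) cannot be replaced by any function of $d(B',B)$ that tends to zero.

3) For the Metropolis chain with symmetric $\pm1$ proposals and any positive target, $\pi(j+1)\le\pi(j)$ infinitely often. At such a level, $P(j,j)\ge1/4$ or $a_j\ge1/8$. So $\lambda_\ell\ge1/4$ for all $\ell$, and (1) fails however light the tail of the target is.

PROOF OF THEOREM 3. The halving property is unaffected by squaring, or by factors bounded above and below. Since
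$$\sup_{j\ge\ell}a_j\le\lambda_\ell^2\le4\sup_{j\ge\ell}a_j,$$
the sequence $(\lambda_\ell)$ halves if and only if $(a_j)$ does.

If $(a_j)$ or $(p_j)$ halves, then $a_j\to0$. For large $j$, the inequality $p_j>1/2$ would then imply $p_i>3/4$ for all $i>j$, contradicting recurrence. So the $q_j$ are bounded below, and $a_j$ is comparable to $p_j$. The three halving conditions are thus equivalent, and necessity follows from Theorem 4.

For sufficiency, let $(a_j)$ satisfy (12). Begin a new word at each visit to 0. Length one has positive probability, and the probability of a longer word is the product of $a_j$ over its upward steps $j\to j+1$. Take $M$ to be a large multiple of $4m_0$, and consider a word $\omega$ of length $T>2M$.

*Case 1: $\omega_{T-M}\le M/2$.* The passage times $\sigma_j$ from $j$ to $j-1$ are independent, and
$$E[\sigma_j-1]=2\sum_{i\ge j}\prod_{l=j}^i\frac{p_l}{q_l}.$$
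Since $\sum p_j<\infty$, the variable $\Xi=\sum_{j\ge1}(\sigma_j-1)$ is integrable. For $1\le x\le M/2$ we get
$$\Pr\nolimits_x\{N\ge M\}\le\Pr\{\Xi\ge M/2\}=o(1/M).$$
So $\omega$ is trimmable, and we trim it.

*Case 2: $\omega_{T-M}>M/2$.* Take the last peak of $\omega$ with height $h>M/2$. By (12), there is a level $j\in[h-1-M/4,\,h-2]$ with
$$a_j\ge2^{M/(4m_0)}a_{h-1}.$$
Delete the two steps $h-1\to h\to h-1$. At the next visit to $j$, insert the two steps $j\to j+1\to j$. The length is unchanged, and the probability is multiplied by at least $2^{M/(4m_0)}$.

After the chosen peak, $\omega$ descends monotonically to level $M/2$, which it reaches after position $T-M$. So the deletion and the insertion are less than $2M$ positions apart, and at most $2M$ letters change.

In the new word, the inserted peak is either the last peak above $M/2$ or lies in the last $M+1$ positions. The positions of the insertion and the deletion determine $\omega$. Hence each word has at most $2M(M+2)$ preimages, and for large $M$ the image measure is at most $\nu/4$.

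Together with Lemma 2 this gives (2) with $m=2M$, and Theorem 1 applies. □

## V. THE CONVERSE

The obstruction is the area under a high excursion. On a suitable scale, this area barely changes within a bounded convex distance, while its maximum over a long trajectory keeps fluctuating. Large excursions play a similar role in the slow relaxation of polymer dynamics [4].

PROOF OF THEOREM 4. First we show that (1) implies $\lambda_1<1$. Let $B$ be the set of strings with at least $n\pi(0)/2$ zeros, and $B'$ the set of strings with none. Then $P_n(B)\ge\pi(0)/2$ and $d(B',B)\ge\pi(0)\sqrt n/2$. So (1) gives $P_n(B')\le Ce^{-cn}$.

If $S_1$ is the restriction of $S$ to the positive levels, then $\pi(j)S_1^{n-1}(j,j)\le P_n(B')$. The spectral measure of every basis vector therefore lies in $[-e^{-c},e^{-c}]$, and $\lambda_1<1$.

It remains to prove the second assertion. Fix an integer $D\ge1$ and an integer $L\ge640D^2$ with $L^{-2}<\log(1/\lambda_1)$. Below, constants depend only on $D$ and $L$, and $M$ is a sufficiently large even integer.

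*Step 1: Choice of levels.* Since $(\lambda_\ell)$ is nonincreasing and does not halve, there are arbitrarily long intervals on which it stays within a factor $1-L^{-2}$. So we may choose $\ell\ge1$ with
$$\lambda_{\ell+M}\ge(1-L^{-2})\lambda_\ell,\qquad \pi([\ell,\infty))\le M^{-2}.$$

We use a standard localization argument. Let $\chi$ be the positive unit eigenvector of the path on $L$ vertices, extended by zero. It satisfies $\sum_j\chi(j)\chi(j+1)>1-5L^{-2}$. For a unit vector $v\ge0$, put $v_s(j)=\chi(j-s)v(j)$. Then
$$\sum_s|v_s|^2=1,\qquad \sum_s\langle v_s,Sv_s\rangle\ge\Big(\sum_j\chi(j)\chi(j+1)\Big)\langle v,Sv\rangle.$$
Hence some interval $I\subset[\ell+M,\infty)$ of at most $L$ levels satisfies $\|S_I\|\ge(1-5L^{-2})\lambda_{\ell+M}$. Let $k\in I$ maximize the Perron vector of $S_I$. By the spectral theorem,
$$S_I^t(k,k)\ge\|S_I\|^t/L\qquad\text{for even }t. \tag{13}$$

Set $b=k-M$, $\theta=\log(1/\lambda_\ell)-L^{-2}$ and $\kappa=\min\{\theta,4\log M\}$. Define
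$$\varphi(j)=\theta-\kappa(k-j)_+/M\ge0,\qquad j\ge b.$$
Let $\tilde S(i,j)=e^{\varphi(i)/2}S(i,j)e^{\varphi(j)/2}$ on these levels. Then
$$\|\tilde S\|\le e^{-L^{-2}},\qquad \|\tilde S_{[b,j]}\|\le e^{-L^{-2}-\kappa(k-j)/M}\quad(b\le j<k). \tag{14}$$
On $I$ we have $e^{\varphi}\|S_I\|\ge1-8L^{-2}$. So (13) gives
$$\sum_{t\ge0}\tilde S^t(k,k)\ge L/16. \tag{15}$$

*Step 2: A tilted law.* A *hill* is a path $\omega$ that begins and ends at $b$, stays at or above $b$, and visits $k$. Let $\mu(\omega)$ be the product of its transition probabilities. Define
$$G(\omega)=\sum_t\varphi(\omega_t),\qquad Q(\omega)=\mu(\omega)e^{G(\omega)}/Z.$$
The weight $Q(\omega)$ is proportional to the product of the entries of $\tilde S$ along $\omega$, so the normalizing constant $Z$ is finite.

Cut a hill at its first and last visits to each of the levels $b,\dots,k$. Under $Q$ the pieces are independent, and they are of three kinds:

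- for $b\le j<k$, a loop at $j$ within $[b,j]$ followed by an upward step, of duration $\tau_j$;
- one loop at $k$;
- for $b\le j<k$, a downward step followed by a loop at $j$ within $[b,j]$, of duration $\tau'_j$ with the same law as $\tau_j$.

The empty loop has weight one. So the probability that a loop has length $t$ is at most the $t$-th power of the corresponding bound in (14). In particular, all durations have uniform exponential tails.

Call a hill *regular* if every piece lasts at most $M^{0.1}$, and every sum of at most $M^{0.6}$ consecutive $\tau_j$, or $\tau_j'$, is within $M^{0.35}$ of its mean. By Bernstein's inequality and a union bound,
$$Q\{\text{not regular}\}\le\exp(-M^{0.05}). \tag{16}$$

Let $u(j)=\sum_{i=j}^{k-1}E_Q\tau_i$ for $b\le j<k$, and $u(j)=0$ for $j\ge k$. On $[b,k]$ this function decreases by between 1 and $C$ per level. Suppose a regular hill visits $k$ at time $t_0$. For any two of its times $t,t'$ on the same side of $t_0$, with $|t-t'|\le M^{0.55}$,
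$$\big|\,u(\omega_t)-u(\omega_{t'})-(|t-t_0|-|t'-t_0|)\,\big|\le M^{0.4}. \tag{17}$$
To see this, move $t$ and $t'$ to neighboring cutting times, at a cost of $CM^{0.1}$, and apply the bound on sums.

Call a hill *good* if it satisfies all of the following:

- it is regular and has length at most $C_0M$;
- it visits $k$ at least $4D^2$ times;
- in the case $\kappa<\theta$, it has $\tau_j=\tau_j'=1$ for all $b\le j\le b+M/2$.

By Markov's inequality, we can choose $C_0$ so that the length bound fails with probability at most $1/10$. The number of visits to $k$ is geometric with mean at least $L/16$, by (15). So the second condition fails with probability at most $64D^2/L\le1/10$. The third fails with probability $O(1/M)$, by (14). Therefore $Q\{\text{good}\}\ge1/2$.

*Step 3: Stability of $G$.* Suppose a trajectory $x$ follows a good hill $\omega$ on a time interval $J$. Let $\alpha$ be the average of two unit vectors, one uniform on $J$ and one uniform on $4D^2$ of the visits to $k$. Let $y$ be a trajectory with
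$$\sum_t\alpha_t\mathbb 1\{x_t\ne y_t\}<D. \tag{18}$$
Then $x$ and $y$ differ at fewer than $w=2D\sqrt{C_0M}$ times in $J$, and $x_{t_0}=y_{t_0}=k$ for some $t_0\in J$.

Suppose that the excursion of $y$ above $b-1$ containing $t_0$ is complete. It is then a hill $\omega'$, on an interval $J'$. We claim that
$$G(\omega')\ge G(\omega)-C_1\log M,\qquad\text{and}\qquad G(\omega')\ge G(\omega)-1\ \text{ if }\omega'\text{ is regular}. \tag{19}$$

For each $t\in J\cap J'$, the two trajectories agree at some $t'$ between $t$ and $t_0$ with $|t-t'|\le w$. Hence
$$|\min(x_t,k)-\min(y_t,k)|\le\delta,$$
where $\delta=2w$ in general. By (17), we may take $\delta=2M^{0.4}$ if $\omega'$ is regular. The loss in $G$ over $J\cap J'$ is therefore at most $\kappa\delta w/M$. The times in $J'\setminus J$ only increase $G(\omega')$.

Suppose $J$ extends beyond an endpoint $t_1$ of $J'$. Then $y_{t_1}=b$, so $x_{t_1}\le b+\delta$ and $u(x_{t_1})\ge u(b)-C\delta$. Since $u\le u(b)$, (17) shows that $J$ extends beyond $t_1$ by at most $C\delta$.

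If $\kappa=\theta$, then $\varphi(b)=0$, and these extra times contribute at most $C\kappa\delta^2/M$ to $G(\omega)$.

If $\kappa<\theta$, such an extension is impossible. Indeed, $t_1$ would lie in a monotone end of $\omega$, with $x_{t_1}>y_{t_1}$. Moving toward $t_0$, the trajectory $x$ would rise at each of the next $M/2-C\delta$ steps. It would thus differ from $y$ more than $w$ times.

The total loss is at most $C(\delta w+\delta^2)(\log M)/M$, which proves (19).

*Step 4: Cho of a threshold.* For real $g$, define two sets of hills:
$$\mathcal E_g=\{\text{good},\ G\ge g\},\qquad \mathcal E'_g=\{G\ge g-1\}\cup\{\text{not regular},\ G\ge g-C_1\log M\}.$$
By Fubini's theorem and (16),
$$\int e^g\mu(\mathcal E_g)\,dg\ge Z/2,\qquad \int e^g\mu(\mathcal E_g')\,dg\le Z\big(e+M^{C_1}\exp(-M^{0.05})\big)\le3Z.$$
So we can fix $g$ with $\mu(\mathcal E_g)>\mu(\mathcal E'_g)/7$. Note that $\mathcal E_g\subset\mathcal E_g'$.

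*Step 5: The two sets.* Let $\zeta\ge2$ be the starting time of the chain's first excursion above $b-1$ that belongs to $\mathcal E'_g$. By the Markov property, this excursion is independent of $\zeta$, and it belongs to $\mathcal E_g$ with probability at least $1/7$. Also, $\Pr\{\zeta=t\}\le\pi(b)\le M^{-2}$ for every $t$.

Let $n_0$ be the least integer with $\Pr\{\zeta\le n_0\}\ge1/2$, and let $n_1=n_0+\lceil C_0M\rceil$. For $n>n_1$, define sets of possible trajectories by
$$B'=\{\zeta\le n_0\text{ and the excursion starting at }\zeta\text{ is in }\mathcal E_g\},$$
$$B=\{X_1<b,\ \ \zeta>n_1,\ \ X_t<b\text{ for some }t\in(n_1,n]\}.$$
Both are determined by $X_1,\dots,X_n$. We have $P_n(B')\ge1/14$. For large $n$ we also have $P_n(B)\ge1/2-O(1/M)\ge1/3$.

Take $x\in B'$, with the weights $\alpha$ of Step 3 on its good hill. Suppose some $y\in B$ satisfied (18). Its excursion containing $t_0$ would be complete and would start by time $n_1$. By (19) that excursion would belong to $\mathcal E'_g$, contradicting the definition of $B$. Hence $d(B',B)\ge D$. □
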